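# Sigmoid Networks and Principal Component Analysis: A Nonlinear Landscape Without Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract**—*We extend the Baldi–Hornik theory of linear networks to networks with one hidden layer of sigmoid units. The sigmoid is the error function, the inputs are Gaussian, and the regression of the targets on the inputs is linear, as it is in auto-association. For a bottleneck of any size, the quadratic error E has no local minimum, and its infimum, the error of principal component analysis, can be approached without crossing a barrier. With a small weight decay η, every local minimum spans exactly the principal subspace and has an excess error of exact order η^{2/3}. Gradient flow reaches such a solution from almost every initial point. A descent procedure with a decreasing penalty comes within ε of the optimum from arbitrary initial weights, using polynomially many examples and steps. Neither extra hidden units nor small initial weights are needed. Threshold units, by contrast, can have a non-global local minimum when there are only two of them.*

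**Keywords**—Sigmoid units, Auto-association, Principal component analysis, Local minima, Weight decay, Back propagation.

## 1. INTRODUCTION

Back propagation searches for the minimum of a nonconvex function by local means. Baldi and Hornik (1989) explained its success for linear networks with a narrow hidden layer: the only local minimum of the quadratic error is the one given by principal component analysis. The theory has since been carried over to deep linear networks (Kawaguchi, 2016) and to linear auto-association with weight decay (Kunin, Bloom, Goeva, & Seed, 2019). The simulations which motivated it, however, used nonlinear units, and Baldi and Hornik left open the extension to sigmoid and threshold units.

No extension can hold for all data. Nonlinear networks have non-global minima or valleys on suitably chosen data (Auer, Herbster, & Warmuth, 1996; Venturi, Bandeira, & Bruna, 2018; Ding, Li, & Sun, 2019), and networks of rectifiers can have them even for Gaussian inputs (Safran & Shamir, 2018). Positive results typically require a very wide hidden layer (Chizat & Bach, 2018), a redesigned error function (Ge, Lee, & Ma, 2018), or a target computed by a single unit (Xu & Du, 2023). They do not apply to a bottleneck, where too few units compete for the directions of the data.

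For nonlinear auto-association, Bourlard and Kamp (1988) identified the optimal error. It is that of the linear network, which sigmoid units can imitate by using small input weights and large output weights. This does not show that a network started in the nonlinear range can find its way there. Refinetti and Goldt (2022) derived equations for learning on Gaussian data in a high-dimensional limit, and found that sigmoid networks do approach this solution. Nguyen (2021) treated tied weights in a limit of large width. Shevchenko, Kögler, Hassani, and Mondelli (2023) studied optimal encoders of Gaussian data, notably with sign units, and proved convergence of certain gradient methods for isotropic data. Mendes et al. (2026) analyzed a high-dimensional model with non-Gaussian structure. To our knowledge, no earlier result controls all the local minima of a sigmoid bottleneck of arbitrary finite size and input covariance. We give such a result here.

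Our notation is the following. Vectors are columns, primes denote transposition, and $\|\cdot\|$ is the Euclidean norm of a vector or of the entries of a matrix. The input $x\in\mathbb R^n$ is a centered Gaussian vector with invertible covariance $\Sigma_{XX}$. The target $y\in\mathbb R^n$ has finite second moments, and $\mathbb E[y\mid x]=\Sigma_{YX}\Sigma_{XX}^{-1}x$. Auto-association is the case $y=x$. There are $p\le n$ hidden units, with the sigmoid

$$\sigma(z)=\int_0^z e^{-t^2/2}\,dt$$

which is customary in the statistical mechanics of learning (Saad & Solla, 1995). Unit $i$ has input weights $b_i$ and output weights $a_i$, which form the rows of $B$ and the columns of $A$. The network and its error are

$$F(x)=\sum_{i=1}^p a_i\,\sigma(b_i'x),\qquad E(A,B)=\mathbb E\|y-F(x)\|^2. \tag{1}$$

The network *with biases* computes $a_0+\sum_i a_i\sigma(b_i'x+\beta_i)$.

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\Sigma=\Sigma_{YX}\Sigma_{XX}^{-1}\Sigma_{XY}$, and put $\lambda_{n+1}=0$. We assume $\Sigma\neq0$. Let $U_p$ be a matrix of orthonormal eigenvectors for the first $p$ eigenvalues. The optimal linear map of rank at most $p$ and its error are

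$$W^*=U_pU_p'\Sigma_{YX}\Sigma_{XX}^{-1},\qquad E^*=\operatorname{tr}\Sigma_{YY}-\sum_{k\le p}\lambda_k .$$

Section 2 states the results and Section 3 discusses their meaning for learning algorithms. The proofs are in the appendices.

## 2. MAIN RESULTS: THE LANDSCAPE OF E

The picture we obtain can be summarized thus:

*On Gaussian data, sigmoid units create no local minima. From any nonconstant network there is a downhill path toward the linear range. A small weight decay stops this descent at finite weights, and wherever it stops the network has found the principal subspace.*

**Fact 1:** With or without biases, the infimum of $E$ is $E^*$. At every critical point the output of the network vanishes identically and the Hessian has a negative eigenvalue. In particular, $E$ has no local minimum. From any weights with nonconstant output there is a continuous path along which $E$ never exceeds its initial value and tends to $E^*$.

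Since the infimum is not attained, we add a penalty. In Facts 2 to 4 the network has no biases, and we assume one of the following:

- **(A)** auto-association, $y=x$, with arbitrary $\Sigma_{XX}$;
- **(W)** whitened inputs, $\Sigma_{XX}=I$, with arbitrary $\Sigma_{YX}$.

For $0<\eta\le1$ and $\tau\in\{0,1\}$, put

$$E_\eta=E+\eta\,\Omega,\qquad \Omega=\|A\|^2+\|B\|^2+\tau\sum_i\|a_i\|^2\,b_i'\Sigma_{XX}b_i. \tag{2}$$

The choice $\tau=0$ is ordinary weight decay. The choice $\tau=1$ adds a squared path norm of the kind studied by Neyshabur, Tomioka, and Srebro (2015).

A *second order point* is a critical point with positive semidefinite Hessian. Every local minimum is one. We let $N\ge2$ be an upper bound for $n$, for $\operatorname{tr}\Sigma_{YY}$, and for the eigenvalues of $\Sigma_{XX}$ and $\Sigma_{XX}^{-1}$.

**Fact 2:** For either value of $\tau$, every second order point of $E_\eta$ satisfies

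$$E-E^*\le 2\eta\sum_i\|a_i\|^2\,(1+b_i'\Sigma_{XX}b_i)+25N^7\eta. \tag{3}$$

The coefficient 2 depends neither on the size of the network nor on the data, and no gap between eigenvalues is assumed. The weights in (3) grow as $\eta\to0$. The next fact determines how fast.

**Fact 3:** Assume $\lambda_p>\lambda_{p+1}$, and take either value of $\tau$. There are positive constants $\eta_0,\kappa_1,\kappa_2$, depending only on $p$ and the covariances, such that for $\eta<\eta_0$ every second order point of $E_\eta$ has the form

$$A=U_pC,\qquad B=\tilde C\,U_p'\Sigma_{YX}\Sigma_{XX}^{-1}, \tag{4}$$

with invertible $p\times p$ matrices $C$ and $\tilde C$, and satisfies

$$\kappa_1\eta^{2/3}\le E-E^*=\mathbb E\|F(x)-W^*x\|^2\le\kappa_2\eta^{2/3}. \tag{5}$$

For every hidden unit, $\eta^{1/6}\|a_i\|$ and $\eta^{-1/6}\|b_i\|$ lie between $\kappa_1$ and $\kappa_2$. The gradient flow of $E_\eta$ converges to such a point from Lebesgue almost every initial point.

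In the auto-associative case, (4) says that the input weights and the output weights both span exactly the principal subspace of $\Sigma_{XX}$.

We turn to learning from examples. Suppose $(x,y)$ is jointly Gaussian, and let $\hat E$ be the mean squared error on $T$ independent patterns. Given a tolerance $\delta$, a *descent* on a function repeats the following moves:

- If the gradient has norm greater than $\delta$, take a gradient step.
- Otherwise, if the Hessian has an eigenvalue below $-\delta$, step downhill along a corresponding eigenvector.
- Otherwise, stop.

The *annealed descent* performs descents on $\hat E+2^{-j}\Omega$ for $j=0,1,\dots,j_*$, with $\tau=1$. Each starts where the previous one stopped.

**Fact 4:** (a) Under the assumptions of Fact 3, fix $\eta<\eta_0$. Almost surely, for all large $T$, every local minimum of $\hat E+\eta\Omega$ satisfies $E-E^*\le2\kappa_2\eta^{2/3}$.

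(b) There is an absolute constant $c$ with the following property. For $0<\epsilon<1/2$, one can choose $j_*$, $\delta$ and the step sizes as functions of $N$ and $\epsilon$ so that, if $T\ge(N/\epsilon)^c$, the following holds with probability at least $1-\epsilon$. From every initial point of norm at most $N$, the annealed descent stops within $(N/\epsilon)^c$ steps, at weights with $E-E^*\le\epsilon$. No eigenvalue gap is required.

Since $N$ is only an upper bound, the initial point in (b) is arbitrary, and its norm enters polynomially.

For threshold units the answer is different.

**Fact 5:** Replace $\sigma$ by the sign function and allow biases. For Gaussian auto-association with $n=p=2$ and $\Sigma_{XX}=\operatorname{diag}(5,2)$, the error has a local minimum which is not global.

**Remark:** Two mechanisms underlie Facts 1 to 4. First, averaging an error function unit over Gaussian noise gives a unit of the same kind. A change of weights can therefore shrink all the nonlinear components of the network at once while leaving its linear component fixed.

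Second, one must rule out a network which is nearly linear but wastes units on too few principal components. At a second order point, $\lambda_1+\dots+\lambda_p$ is bounded by the trace of a product of two $p\times p$ matrices. They are, up to penalty terms, the covariance of the hidden activities and a weighted moment matrix of their derivatives. A comparison of power series shows that the nonlinear part of this trace is controlled by the first mechanism.

The limits of these results should be noted. The proofs use the equation $\sigma''=-z\sigma'$ and do not cover the logistic function or several nonlinear layers. Biases in sigmoid networks are covered only in Fact 1. Fact 3 shows that all local minima are optimal up to a constant factor in the vanishing excess error, but not that they have equal error.

## 3. CONCLUDING REMARKS ON THE ALGORITHMS

Fact 3 is a global convergence theorem for back propagation with ordinary weight decay, in continuous time and on the expected error. Both layers are trained together, and the network has no spare unit. The initial weights may saturate the sigmoids or make the units nearly identical. The network ends in its linear range because the landscape leads it there. Fact 5 shows that the freedom to soften a unit matters: with hard thresholds, two units can remain locked on a single principal component.

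In a linear network the scale of each hidden unit is arbitrary. Baldi and Hornik remarked that back propagation nevertheless seems to share the work evenly among the units. For sigmoid units with weight decay, a version of this is forced: at every local minimum, the net input of every unit has a variance of the same order $\eta^{1/3}$.

The constants in Fact 3 are not explicit, which is why Fact 4(b) lowers the penalty gradually. By (3), a network which has stopped far from the optimum is paying a penalty comparable to its excess error. Halving $\eta$ then removes a fixed fraction of the remaining gap. We do not know whether a polynomial bound holds for a fixed ordinary weight decay, or whether the flow with $\eta=0$ approaches $E^*$ from almost every initial point. The second question requires control of saddle points at infinity.

## APPENDIX A: MATHEMATICAL PROOFS

We write $\circ$ for the entrywise product, which preserves positive semidefiniteness. Scalar functions of a matrix are applied entrywise. If $P$ is positive definite and $M$ is positive semidefinite, the largest eigenvalue of $P^{-1}M$ is at least $M_{ii}/P_{ii}$. Hence

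$$\operatorname{tr}(P^{-1}M)\ge M_{ii}/P_{ii}. \tag{a}$$

Let $f(s)=\arcsin s=\sum c_ks^k$ and $f(s)f'(s)=\sum d_ks^k$. Only odd $k=2j+1$ occur, and

$$kc_k=\frac{(2j-1)!!}{(2j)!!},\qquad d_k=\frac{(2j)!!}{(2j+1)!!}.$$

The ratio $d_k/(kc_k)$ is a partial Wallis product, so it is at most $\pi/2$. Since $c_1=d_1=1$ and $\pi k/2-1\le2(k-1)$ for $k\ge3$,

$$d_k-c_k\le2(k-1)c_k\quad\text{for all }k. \tag{b}$$

We also use three published results.

**(c)** For a linear network with quadratic error, every point is joined to a global minimum by a continuous path on which the error does not increase (Venturi et al., 2018).

**(d)** A bounded gradient trajectory of a real analytic function converges (Łojasiewicz, 1984). The initial points whose limit has a negative Hessian eigenvalue form a null set, by the center-stable manifold argument (see Lee et al., 2019).

**(e)** Consider sets defined by first order formulas from arithmetic, inequalities and the arcsine. They belong to the o-minimal structure $\mathbb R_{\rm an}$. A definable family of nonempty sets has a definable selection. A definable function of $\eta>0$ is continuously differentiable and monotone for small $\eta$ (van den Dries & Miller, 1996).

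**Proof of Fact 1:** A linear change of $B$ reduces us to $\Sigma_{XX}=I$. Write $\mathbb E[y\mid x]=Lx$. As in Ge et al. (2018), expand $F=\sum_kF_k$ into its orthogonal Hermite components of degree $k$. Then

$$E=\mathbb E\|y-F_0-F_1\|^2+\sum_{k\ge2}\mathbb E\|F_k\|^2. \tag{6}$$

Put $u_i=b_i/\sqrt{1+\|b_i\|^2}$ and $h_i=\beta_i/\sqrt{1+\|b_i\|^2}$. These are coordinates on the weight space, subject to $\|u_i\|<1$. Since $\sigma$ is an affine function of the normal distribution function,

$$\mathbb E\,\sigma(b_i'(x+\zeta)+\beta_i)=\sigma(u_i'\zeta+h_i).$$

The Taylor coefficients of the left side in $\zeta$ are the Hermite coefficients of the unit. For fixed $h_i$, its component of degree $k$ is therefore homogeneous of degree $k$ in $u_i$. In particular $F_1(x)=\sum_i\sigma'(h_i)a_iu_i'x$ is a linear network with $p$ units, so $E\ge E^*$.

*Critical points.* The operator $\mathcal N=x'\nabla-\Delta$ multiplies $F_k$ by $k$. For $z=b'x+\beta$, the equation $\sigma''=-z\sigma'$ gives

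$$\mathcal N\sigma(z)=\big[(1+\|b\|^2)\,b'x+\|b\|^2\beta\big]\sigma'(z).$$

This is the derivative of the unit when $(b,\beta)$ moves in the direction $((1+\|b\|^2)b,\ \|b\|^2\beta)$. Thus $\mathcal NF$ is a directional derivative of $F$ with respect to the weights, and so is $F-F_0$. Neither direction moves the biases when they are all zero. At a critical point it follows that

$$0=\mathbb E\,(F-Lx)'(\mathcal NF-F+F_0)=\sum_{k\ge2}(k-1)\,\mathbb E\|F_k\|^2 .$$

So $F$ is affine. Being bounded, it is constant. The constant is zero, by criticality in $a_0$ or, without biases, because $F$ is odd.

*The Hessian.* Choose $\ell$ with $r=L'\ell\ne0$. If $A\neq0$, let $v'$ be a nonzero row of $A$, so that $\sum_i v_i\sigma(b_i'x+\beta_i)$ is constant. If $A=0$, take any $v\neq0$. Pick $j$ with $v_j\ne0$, and consider the two variations

$$A\to A+s\,\ell v',\qquad b_j\to b_j+t\,r.$$

If $A\ne0$, the first leaves $F$ unchanged, once the constant is compensated in $a_0$. If $A=0$, the second leaves $F$ unchanged. In either case the Hessian in $(s,t)$ has a zero diagonal entry. Its off-diagonal entry is

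$$-2v_j\,\mathbb E\big[(r'x)^2\sigma'(b_j'x+\beta_j)\big]\neq0 .$$

The Hessian is therefore indefinite.

*The path.* Let $F$ be nonconstant, so that the last sum in (6) is positive. Move $a_0$ to make $F_0=0$, and maintain this condition from then on. Keep the $h_i$ fixed. The substitution $(a_i,u_i)\to(a_i/t,\ tu_i)$, with $0<t\le1$, multiplies $F_k$ by $t^{k-1}$. As $t\to0$, the error decreases to that of the linear network $F_1$, which is strictly below the initial error.

By (c), join this linear network to an optimal one. The path is compact. For small $t$ the same substitution turns it into a path of sigmoid networks, whose errors converge uniformly to the linear errors as $t\to0$. We may therefore decrease $t$ to a small value, follow this path, and then let $t\to0$. ∎

**Coordinates for Facts 2 to 4.** Put

$$\rho_i=1+b_i'\Sigma_{XX}b_i,\qquad v_i=b_i/\sqrt{\rho_i}.$$

Let $V$ have rows $v_i'$, and set

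$$\Gamma=A'A,\qquad G=V\Sigma_{XX}V',\qquad J=VV'.$$

Then $\rho_i=1/(1-G_{ii})$ and $\|b_i\|^2=\rho_iJ_{ii}$. The Hermite expansion above gives $\mathbb E[y\,\sigma(b_i'x)]=\Sigma_{YX}v_i$ and the classical formula $\mathbb E[\sigma(b_i'x)\sigma(b_j'x)]=f(G_{ij})$ (see Saad & Solla, 1995). Hence

$$E_\eta=\operatorname{tr}\Sigma_{YY}-2\operatorname{tr}(AV\Sigma_{XY})+\Psi(\Gamma,G,J),$$

$$\Psi=\sum_{i,j}\Gamma_{ij}f(G_{ij})+\eta\sum_i(\Gamma_{ii}\rho_i^\tau+J_{ii}\rho_i).$$

The partial gradients of $\Psi$ with respect to $\Gamma$, $G$ and $J$ are

$$\begin{aligned}
K&=f(G)+\eta\operatorname{diag}(\rho_i^\tau),\\
H&=\Gamma\circ f'(G)+\eta\operatorname{diag}\big(\rho_i^2(\tau\Gamma_{ii}+J_{ii})\big),\\
\Theta&=\eta\operatorname{diag}(\rho_i).
\end{aligned}$$

They satisfy $K\succeq\eta I$, $H\succeq0$ and $\Theta\succeq\eta I$.

Orthogonal changes of the input and output coordinates preserve $\Omega$. We may thus assume $\Sigma_{XY}=\operatorname{diag}(\mu_k)$, with $\mu_1\ge\dots\ge\mu_n\ge0$. In case (W), $\lambda_k=\mu_k^2$. In case (A), $\lambda_k=\mu_k$ and $\Sigma_{XX}=\operatorname{diag}(\mu_k)$.

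Let $w_k\in\mathbb R^{2p}$ consist of the $k$th row of $A$ followed by the $k$th column of $V$. The gradient of $E_\eta$ with respect to $w_k$ is $2(P-\mu_kS)w_k$, where

$$\text{(W)}\quad P=\begin{pmatrix}K&0\\0&H+\Theta\end{pmatrix},\quad S=\begin{pmatrix}0&I\\I&0\end{pmatrix};$$

$$\text{(A)}\quad P=\begin{pmatrix}K&0\\0&\Theta\end{pmatrix},\quad S=\begin{pmatrix}0&I\\I&-H\end{pmatrix}.$$

The second derivative of $E_\eta$ along a line with direction $(\dot w_k)$ is

$$2\sum_k\dot w_k'(P-\mu_kS)\dot w_k+D^2\Psi[(\dot\Gamma,\dot G,\dot J)], \tag{7}$$

where the last term is the Hessian form of $\Psi$ evaluated on the first variations of its arguments.

For later use we prove Fact 2 with a tolerance $0\le\delta\le1$. Call $(A,B)$ a *$\delta$-point* if $\|\nabla E_\eta\|\le\delta$ and $\nabla^2E_\eta\succeq-\delta I$. Write $O^*(s)$ for a quantity bounded in norm by

$$s\,(N+\eta^{-1}+\|A\|+\|B\|)^c,$$

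where $c$ is an absolute constant. Since $1-|G_{ij}|\ge1/\max_l\rho_l$, all of the following are $O^*(1)$: the matrices $P^{\pm1}$ and $S^{\pm1}$, the second derivatives of $\Psi$, and the first two derivatives of $V\mapsto B$. At a $\delta$-point, the gradient in the variables $(A,V)$ is therefore $O^*(\delta)$, and the Hessian is bounded below by $-O^*(\delta)$. All error terms vanish when $\delta=0$.

The matrix $S^{-1}P$ is self-adjoint for the inner product defined by $P$. The form $S$ is nondegenerate and vanishes on a subspace of dimension $p$, so it has signature $(p,p)$. Thus $S^{-1}P$ has eigenvalues

$$t_1\ge\dots\ge t_p>0>t_{p+1}\ge\dots\ge t_{2p},$$

with $P$-orthonormal eigenvectors $\zeta_l$. In this basis the form $P-tS$ is diagonal, with entries $1-t/t_l$.

The next lemma tests the Hessian along an unused direction, a device familiar from low rank optimization (Journée, Bach, Absil, & Sepulchre, 2010).

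**Lemma:** Let $\bar H=H+2N\Theta$, and let $\nu_1\ge\dots\ge\nu_p$ be the eigenvalues of $K\bar H$. At a $\delta$-point,

$$\lambda_k\le\nu_k+O^*(\sqrt\delta)\qquad(1\le k\le p).$$

*Proof.* We first show that $\mu_k\le t_k+O^*(\sqrt\delta)$. Suppose $\gamma=\mu_k-t_k>0$. The gradient condition gives

$$(S^{-1}P-\mu_i)w_i=O^*(\delta). \tag{8}$$

For $i\le k\le l$ we have $\mu_i-t_l\ge\gamma$, so the component of $w_i$ along $\zeta_l$ is $O^*(\delta/\gamma)$.

Choose a unit vector $e\in\mathbb R^k$ such that $\sum_{i\le k}e_iw_i$ has no component along $\zeta_1,\dots,\zeta_{k-1}$. This imposes only $k-1$ linear conditions. Using (8) again, and $\gamma\le N$, we obtain

$$\sum_{i\le k} e_iw_i=O^*(\delta/\gamma),\qquad\sum_{i\le k} e_i\mu_iw_i=O^*(\delta/\gamma).$$

Take $\dot w_i=e_i\zeta_k$ for $i\le k$, and $\dot w_i=0$ otherwise. The variations $\dot\Gamma,\dot G,\dot J$ are linear in the two sums just displayed. Hence (7) equals

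$$2\sum_{i\le k}e_i^2(1-\mu_i/t_k)+O^*(\delta^2/\gamma^2)\le-2\gamma/N+O^*(\delta^2/\gamma^2).$$

The lower bound on the Hessian gives $\gamma\le O^*(\delta)+O^*(\delta^2/\gamma^2)$, and so $\gamma=O^*(\sqrt\delta)$.

Now let $t=\min(t_k,\mu_k)=\mu_k-O^*(\sqrt\delta)$. The form $P-tS$ has at most $p-k$ negative eigenvalues. So does its Schur complement

$$\xi H+\Theta-t^2K^{-1},$$

where $\xi=1$ in case (W) and $\xi=t$ in case (A). Thus $K(H+\Theta/\xi)$ has at least $k$ eigenvalues greater than or equal to $t^2/\xi=\lambda_k-O^*(\sqrt\delta)$. If $\xi\ge1/(2N)$, the lemma follows by monotonicity of eigenvalues. Otherwise we are in case (A) with $t<\mu_k/2$, and then $\lambda_k\le2(\mu_k-t)=O^*(\sqrt\delta)$. ∎

**Proof of Fact 2:** We show that (3) holds at every $\delta$-point up to an error $O^*(\sqrt\delta)$. Put $m_k=\sum_{i,j}\Gamma_{ij}G_{ij}^k\ge0$, and define the nonnegative quantities

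$$\Pi=\eta\sum_i\|a_i\|^2\rho_i^\tau,\qquad \Pi_1=\sum_k(k-1)c_km_k,$$

$$\Pi_2=\tau\eta\sum_i\|a_i\|^2\rho_i(\rho_i-1),\qquad \Pi_3=\eta\sum_i\rho_i\|b_i\|^2 .$$

Pair the gradient first with $A$ and then with $V$. This gives

$$\operatorname{tr}(AV\Sigma_{XY})=\operatorname{tr}(\Gamma K)+O^*(\delta)=\operatorname{tr}(GH+J\Theta)+O^*(\delta).$$

Here $\operatorname{tr}(\Gamma K)=\sum c_km_k+\Pi$. Since $\rho_i^2G_{ii}=\rho_i(\rho_i-1)$, we also have $\operatorname{tr}(GH+J\Theta)=\sum kc_km_k+\Pi_2+\Pi_3$. Therefore

$$\Pi_1+\Pi_2+\Pi_3=\Pi+O^*(\delta), \tag{9}$$

$$E=\operatorname{tr}\Sigma_{YY}-\sum_kc_km_k-2\Pi+O^*(\delta). \tag{10}$$

We may assume that the errors in (9) and (10) are at most 1 in absolute value, for otherwise the claim follows from $E=O^*(1)$. Since $E\ge0$, we then have $2\Pi\le N+1$. Put $\omega=\max_i\eta\rho_i$. From $\eta(\rho_i-1)^2\le N\Pi_3$ we get

$$\omega\le\eta+\sqrt{N\eta\Pi_3}\le2N. \tag{11}$$

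We now expand the trace to which the lemma applies:

$$\begin{aligned}
\operatorname{tr}(K\bar H)={}&\sum_kd_km_k+\eta\sum_i\|a_i\|^2\rho_i^\tau f'(G_{ii})\\
&+\eta\sum_i\rho_i^2(\tau\Gamma_{ii}+J_{ii})f(G_{ii})\\
&+\eta^2\sum_i\rho_i^{2+\tau}(\tau\Gamma_{ii}+J_{ii})+2N\operatorname{tr}(K\Theta).
\end{aligned} \tag{12}$$

The terms after the first are bounded as follows.

- Since $f'(G_{ii})\le\sqrt{\rho_i}$, the second is at most $Q=\eta\sum_i\|a_i\|^2\rho_i^{\tau+1/2}$.
- Since $f(s)\le\pi s/2$ on $[0,1]$, the third is at most $2(\Pi_2+\Pi_3)$.
- The fourth is at most $\omega(\Pi+\Pi_2+\Pi_3)\le2N\omega$.
- The fifth is at most $2Np\,\omega(\pi/2+\omega)\le6N^3\omega$.

By (10) and the lemma,

$$E-E^*\le\operatorname{tr}(K\bar H)-\sum_kc_km_k-2\Pi+O^*(\sqrt\delta).$$

By (b), $\sum(d_k-c_k)m_k\le2\Pi_1$. By (9), the resulting term $2(\Pi_1+\Pi_2+\Pi_3)$ cancels against $2\Pi$. We are left with

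$$E-E^*\le Q+7N^3\omega+O^*(\sqrt\delta). \tag{13}$$

From (9), (11) and the inequality of arithmetic and geometric means,

$$7N^3\omega\le\Pi/2+25N^7\eta+O^*(\sqrt\delta).$$

If $\tau=0$, both $Q$ and $\Pi$ are at most $\eta\sum\|a_i\|^2\rho_i$. If $\tau=1$, then $\sqrt\rho\le1+(\rho-1)/2$ gives $Q\le\Pi+\Pi_2/2\le3\Pi/2+O^*(\delta)$. In both cases

$$E-E^*\le2\eta\sum_i\|a_i\|^2\rho_i+25N^7\eta+O^*(\sqrt\delta). \tag{14}$$

Setting $\delta=0$ gives (3). ∎

**Proof of Fact 3:** Put $L=\Sigma_{YX}\Sigma_{XX}^{-1/2}=\operatorname{diag}(\sqrt{\lambda_k})$, and let $L_p$ retain only its first $p$ diagonal entries. Put $W=AV\Sigma_{XX}^{1/2}$ and $R=\sum_{k\ge3}c_km_k$. Then

$$E-E^*=\big(\|L-W\|^2-\|L-L_p\|^2\big)+R. \tag{15}$$

*Step 1: second order points at which $\eta$ and $\Pi$ are small.* Throughout this step, $o(1)$ refers to $(\eta,\Pi)\to0$, uniformly over second order points. By (9) and (11), $\omega=o(1)$.

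The lemma with $k=p$ gives $\bar H\succeq\lambda_pK^{-1}$. The matrix $M=f(G)-G$ is positive semidefinite. By (a), (b) and the estimates used for (12),

$$\lambda_p\,\frac{f(G_{ii})-G_{ii}}{\pi/2+\omega}\le\lambda_p\operatorname{tr}(K^{-1}M)\le\operatorname{tr}(M\bar H)\le2(\Pi_1+\Pi_2+\Pi_3)+6N^3\omega=o(1).$$

Thus $G_{ii}=o(1)$ for all $i$, and consequently $Q=o(1)$. By (13), $E-E^*=o(1)$. Since $\lambda_p>\lambda_{p+1}$, the matrix $L_p$ is the unique best approximation to $L$ of rank at most $p$. So (15) gives $W=L_p+o(1)$.

The leading $p\times p$ block of $W$ is therefore invertible, which implies that $w_1,\dots,w_p$ are linearly independent. By (8) they are eigenvectors of $S^{-1}P$ with eigenvalues at least $\mu_p>0$. They account for all $p$ positive eigenvalues, and zero is not an eigenvalue. For $k>p$ we have $0\le\mu_k<\mu_p$, so $w_k=0$. This proves (4), and (15) becomes

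$$E-E^*=\|L_p-W\|^2+R=\mathbb E\|F(x)-W^*x\|^2 .$$

Criticality in $A$ reads $AK=\Sigma_{YX}V'$. Multiplying on the right by $A'$ gives

$$(L_p-W)W'=A(K-G)A'.$$

The right side is positive semidefinite with trace $R+\Pi$, and $R\le\Pi_1/2\le\Pi/2$. The leading block of $W$ has a bounded inverse, so $\|L_p-W\|=O(\Pi)$. Hence, for a constant $\kappa$,

$$E-E^*\le\Pi/2+\kappa\Pi^2. \tag{16}$$

*Step 2: the worst second order point.* For each $\eta$, the second order points form a nonempty compact set. Indeed, it contains the global minima, and (9) and (10) bound the weights. Let $q(\eta)>0$ be the largest value of $E_\eta-E^*$ on this set. By (e), we can select a maximizer $\theta(\eta)$ which is continuously differentiable for small $\eta$. Since it is a critical point,

$$q'(\eta)=\Omega(\theta(\eta)).$$

As $q\ge0$, the nonnegative function $q'$ is integrable near zero. By (e), $\eta q'(\eta)$ has a limit as $\eta\to0$, possibly infinite, and integrability forces this limit to be zero. Since $\Pi\le\eta\Omega=\eta q'$, Step 1 applies to $\theta(\eta)$. Using (16) and $\eta q'\le q$, we get

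$$q\le\tfrac32\,\eta q'\,(1+\kappa q),\qquad\text{that is,}\qquad(\log q+\kappa q)'\ge\frac2{3\eta}.$$

Integration from $\eta$ up to a fixed small value yields $q(\eta)=O(\eta^{2/3})$. Every second order point has $\Pi\le q(\eta)$, so Step 1 applies to all of them. This proves (4), and the equality and the upper bound in (5).

*Step 3: the size of the weights.* The eigenvalues of $\Gamma G$ are the first $p$ squared singular values of $W$. For small $\eta$, therefore, $\Gamma\succeq(\lambda_p/2)G^{-1}$. By (a) and $(G^{-1})_{ii}\ge1/G_{ii}$,

$$R\ge\frac{m_3}6\ge\frac{\lambda_p}{12}G_{ii}^2,\qquad\eta\|a_i\|^2\ge\frac{\eta\lambda_p}{2G_{ii}} .$$

Both left sides are $O(\eta^{2/3})$. Hence $G_{ii}$ is of exact order $\eta^{1/3}$, and $\|a_i\|^2$ is of exact order $\eta^{-1/3}$. This gives the bounds on the weights and, since $E-E^*\ge R$, the lower bound in (5).

Finally, $E_\eta$ is analytic and tends to infinity with the weights. By (d), its gradient flow converges to a second order point from almost every initial point. ∎

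**Proof of Fact 4:** (a) Let $\hat s$ be the sample mean of $\|y\|^2$. At a critical point of $\hat E+\eta\Omega$, the matrix $A$ minimizes a convex quadratic function. Comparison with $A=0$ gives $\hat E+\eta\|A\|^2\le\hat s$. Pairing the gradient with $b_i$, and using $|z\sigma'(z)|\le1$, gives $\eta\|b_i\|^2\le\|a_i\|\sqrt{\hat s}$.

Almost surely, then, all critical points lie in a fixed ball for large $T$. On that ball, $\hat E$ and its first two derivatives converge uniformly to those of $E$, by the uniform law of large numbers. Every limit point of local minima is thus a second order point of $E_\eta$, and Fact 3 applies.

(b) Call a quantity *polynomial* if it is at most $(N/\epsilon)^c$ for an absolute constant $c$. The initial value of $E+\Omega+2$ has a polynomial bound $D$. Choose the least $j_*$ such that

$$(5/6)^{j_*}(D+15N^7)\le\epsilon/2 .$$

Then $2^{j_*}$ is polynomial. Let $\mathcal B$ be the ball of radius $1+\sqrt{2^{j_*}D}$ in weight space. On $\mathcal B$, the factors hidden in $O^*$ are polynomial at every stage. We shall take $1/\delta$ to be a sufficiently large polynomial.

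*Sampling.* On $\mathcal B$, the error on one pattern and its derivatives of order at most three are bounded by a polynomial times $(1+\|x\|+\|y\|)^5$. Truncate at $\|x\|+\|y\|\le T^{1/20}$. If $T$ exceeds a suitable polynomial, Gaussian tail bounds show that, with probability at least $1-\epsilon/3$, no pattern is affected. They also show that the expected value, gradient and Hessian change by at most $\delta/3$.

After truncation, these three quantities have Lipschitz constants at most a polynomial times $T^{1/4}$. It therefore suffices to control them on a grid whose cardinality has logarithm at most a polynomial times $\log T$. At each grid point, Hoeffding's inequality bounds the failure probability for each entry by $2\exp(-\sqrt T/D_1)$, with $D_1$ polynomial. A union bound handles the grid, and Markov's inequality bounds the sample mean of $(1+\|x\|+\|y\|)^5$.

With probability at least $1-\epsilon$ we thus obtain two properties on $\mathcal B$:

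- the values, gradients and Hessians of $\hat E$ and $E$ differ by at most $\delta$;
- the first three derivatives of $\hat E+\eta\Omega$, for $\eta\le1$, are bounded by a polynomial $\Lambda\ge1$.

*Number of steps.* Use gradient steps with learning rate $1/\Lambda$, and eigenvector steps of length $\delta/\Lambda$. Each step has length at most 1. By Taylor's formula, a step within $\mathcal B$ lowers the current objective by at least $\delta^3/(3\Lambda^2)$. Halving $\eta$ does not raise it. By induction the objective stays below $D$, so the weights have norm at most $\sqrt{2^{j_*}D}$ and the next step stays in $\mathcal B$. The total number of steps is at most $3D\Lambda^2/\delta^3$, which is polynomial.

*Final error.* Let $\theta_j$ be the point reached at stage $j$, put $\eta_j=2^{-j}$, and let $q_j=E_{\eta_j}(\theta_j)-E^*$. Then $q_0\le D$. Each $\theta_j$ is a $2\delta$-point of $E_{\eta_j}$. Since $\tau=1$, we have $\sum\|a_i\|^2\rho_i\le\Omega$, and (14) gives

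$$q_j\le3\eta_j\Omega(\theta_j)+25N^7\eta_j+O^*(\sqrt\delta).$$

The next stage halves the penalty and then descends, so

$$q_{j+1}\le q_j-\tfrac12\eta_j\Omega(\theta_j)+2\delta\le\tfrac56\,q_j+5N^72^{-j}+O^*(\sqrt\delta).$$

Summing this recursion gives

$$q_{j_*}\le(5/6)^{j_*}(D+15N^7)+O^*(\sqrt\delta).$$

This is at most $\epsilon$ when $1/\delta$ is a sufficiently large polynomial. Since $E-E^*\le q_{j_*}$ at the final point, the proof is complete. ∎

## APPENDIX B: THE THRESHOLD CASE

**Proof of Fact 5:** Write $x=Lz$, where $z$ is standard normal and $L=\operatorname{diag}(\sqrt5,\sqrt2)$. Let $\phi$ and $\Phi$ be the normal density and distribution function. Up to an affine change absorbed by the output layer, the two hidden units are the indicators of

$$\{u_1'z<h_1\}\quad\text{and}\quad\{u_2'z>h_2\},\qquad u_i=(\cos\alpha_i,\sin\alpha_i)'.$$

The optimal three-level quantizer of a standard normal variable has thresholds $\pm h_0$, with $h_0\approx0.612$, and mean squared error approximately $0.190$ (Max, 1960). Consider the network with $\alpha=0$, $h=(-h_0,h_0)$ and optimal output weights. It quantizes $x_1$ and ignores $x_2$, so its error exceeds $2.9$. The network whose units are the signs of $x_1$ and $x_2$ has error $7(1-2/\pi)<2.6$. It remains to show that the first network is a local minimum.

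Near it, the two half-planes meet only at a distance of order at least $1/\|\alpha\|$ from the origin. Their intersection has probability $O(\|\alpha\|^4)$. Put

$$p_1=\Phi(h_1),\qquad p_2=\Phi(-h_2),\qquad p_0=1-p_1-p_2,$$

$$g_1=-\phi(h_1)u_1,\qquad g_2=\phi(h_2)u_2,\qquad g_0=-g_1-g_2 .$$

For $i=1,2$, these are the probability of the $i$th half-plane and the integral of $z$ over it. The covariance matrix of the two indicators is nonsingular. Least squares regression therefore shows that the error, minimized over the output layer, is

$$7-\mathcal G(\alpha,h)+O(\|\alpha\|^4),\qquad\mathcal G=\sum_{i=0}^2\frac{\|Lg_i\|^2}{p_i}.$$

The function $\mathcal G$ is smooth and even in $\alpha$. At $h=(-h_0,h_0)$, with $p_*=\Phi(-h_0)\approx0.270$, its quadratic part in $\alpha$ is

$$\phi(h_0)^2\left[-\frac{3(\alpha_1^2+\alpha_2^2)}{p_*}+\frac{2(\alpha_1-\alpha_2)^2}{1-2p_*}\right].$$

This form is negative definite because $p_*<0.3$. It remains so for nearby $h$. For small $\alpha$ and nearby $h$, the error is thus at least $7-\mathcal G(0,h)$. By optimality of the quantizer, this is at least the error of the network under consideration. ∎
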